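# The Price of Data Reuse in LOCO-Guided Adaptive Minipatch Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive minipatch ensembles can select features with any regression algorithm and without data splitting, but they score the same observations in every iteration. The exact recovery guarantee of Liu and Zheng (2026) for their procedure, LAMPS, handles this reuse by assuming that the sampling probabilities stay near a data-independent path. We determine what is possible without that assumption. Suppose that $s$ of $M$ features carry signal, the weakest with variance $\theta$. We construct a base learner whose every fit is nearly Bayes optimal, yet which stores part of the sample in the sampling probabilities and then corrupts the leave-one-out scores. With this learner and $N$ observations, LAMPS selects only $O(N\theta)$ features, although its first iteration ranks all signal features above all noise features. Conversely, we prove that $N\gtrsim(s+\log(M/\theta))/\theta$ suffices for every accurate base learner, with no stability assumption. In high dimensions, the worst-case sample complexity of LAMPS is therefore of exact order $s/\theta$ once $s\gtrsim\log(M/\theta)$. In particular, the factor $\theta^{-2}$ in the existing guarantee can be lowered to $\theta^{-3/2}$ and no further, while data splitting attains $\theta^{-1}$ up to logarithms.

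## 1 Introduction

A model-agnostic guarantee for feature selection says that any sufficiently accurate prediction algorithm can be turned into a selector of the relevant features. Recent ensemble methods aim for such guarantees without holding out data. We ask how many observations this takes when the ensemble is repeatedly adapted to its own importance scores. Further related work is discussed in Appendix A.

### 1.1 LOCO Importance and Adaptive Minipatch Ensembles

The leave-one-covariate-out (LOCO) importance of a feature is the increase in prediction error caused by removing it (Lei et al., 2018). Gan et al. (2022) estimate it from models fitted to *minipatches*, which are random subsets of rows and columns. Each observation is scored only by models that were not trained on it.

Liu and Zheng (2026), henceforth LZ, iterate this idea. Their procedure LAMPS raises the sampling probabilities of features with high scores and finally selects the features with large probabilities. Their Theorem 2 proves exact recovery in bounded additive models when $N\gtrsim n\theta^{-2}\log(MN)$, where $n$ is the number of rows in a minipatch.

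### 1.2 From Leave-One-Out to Data Reuse

From the second iteration on, a left-out observation has already influenced the choice of columns. LZ control this through their Assumption 8, which places the random sampling probabilities within $\ell_1$ distance $O(\theta)$ of a data-independent path. Their Assumption 10 is a further condition on the random path. Neither is derived from properties of the data or the learner.

One might expect the leak to be harmless, since the base learner keeps no state and sees neither the scores nor the sampling probabilities. We show that in the worst case it costs a factor of the sparsity, and no more.

**Contribution and organization.** Section 2 describes LAMPS, and Section 3 states our results.

- Theorem 1 proves exact recovery when $N\gtrsim(s+\log(M/\theta))/\theta$. It removes Assumptions 8 and 10 of LZ and allows minipatches with up to half of the rows.
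- Theorem 2, our main result, shows that the term $s/\theta$ is necessary. The failure persists across iterations, so early stopping does not repair it.
- Proposition 1 shows that the term $s/\theta$ disappears when each iteration receives its own fold of the data.

## 2 Problem Setup: LOCO-Guided Adaptive Minipatch Sampling

We observe $N$ i.i.d. copies $(X_i,Y_i)$ of
$$Y=\sum_{j\in S}f_j(X^{(j)})+\varepsilon ,$$
where $X^{(1)},\dots,X^{(M)},\varepsilon$ are independent, and $\varepsilon$ and the $f_j$ are centered. Let $s=|S|$, $\theta_j=\|f_j\|_2^2$ and $\theta=\min_{j\in S}\theta_j>0$, with $f_j=0$ for $j\notin S$. The Bayes predictor on a feature set $F$ is $\mu_F^*=\sum_{j\in F}f_j$. A base learner maps the data in rows $I$ and columns $F$ to a predictor $\mu_{I,F}$ that uses only the features in $F$. We set $\mu_{I,\emptyset}=0$.

For $q\in[0,1]^M$, let $P_q$ be the law of a set $F$ that contains each $j$ independently with probability $q_j$. LAMPS starts from $q^{(0)}_j=u:=m/M$. Iteration $b=1,\dots,B$ has three steps.

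1. Draw $K$ independent pairs $(I,F)$ and fit each $\mu_{I,F}$. Here $I$ is a uniform $n$-subset of $[N]$ and, independently, $F\sim P_{q^{(b-1)}}$ is conditioned to be nonempty.
2. Let $\mu_{-i}$ average the fits with $i\notin I$, and let $\mu_{-i}^{-j}$ average those with $i\notin I$ and $j\notin F$. Compute
$$\hat\Delta_j=\frac1N\sum_{i=1}^N\Big[\big(Y_i-\mu_{-i}^{-j}(X_i)\big)^2-\big(Y_i-\mu_{-i}(X_i)\big)^2\Big].$$
3. Set $q_j^{(b)}=\min\{\delta,\ \lambda(\hat\Delta_j-\min_l\hat\Delta_l+c_0/M)\}$, with $\lambda>0$ chosen so that $\sum_jq_j^{(b)}=m$.

The output is $\hat S=\{j:q_j^{(B)}>\delta/2\}$. Step 3 is an equivalent form of Algorithm 2 of LZ. Throughout, $\delta\in(0,1)$ and $\kappa\in(0,1/4]$ are fixed constants.

## 3 Theoretical Guarantees

### 3.1 Exact Feature Selection under Data Reuse: Upper Bound

**Assumption 1 (Boundedness).** $|Y|\le1$ and $|\mu_{I,F}|\le1$.

This is Assumption 5 of LZ after rescaling. The lengths of the essential ranges of independent summands add up, so it implies
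$$\|\varepsilon\|_\infty+\sum_j\|f_j\|_\infty\le2,\qquad s\le\theta^{-1/2}.\tag{1}$$

**Assumption 2 (Hyperparameters).** We have $n\le N/2$, $c_0=\kappa m\theta$,
$$C_1\big(s+\log(1/\theta)\big)\le m\le\frac{\delta M}4,\qquad K\ge C_1\,\frac{M}{m\wedge N\theta}\cdot\frac{\log(MN)}{\theta^2}.$$

The buffer $c_0$ has the same order as in Theorem 2 of LZ. Their lower bound on $m$ has $\log M$ where ours has $\log(1/\theta)$. Our condition on $K$ agrees with theirs if $m\le N\theta$ and asks for more minipatches otherwise.

To measure accuracy, let $J$ be a uniform subset of $[N]$ of size $\lfloor N/2\rfloor$, and let $\bar\mu_{J,F}$ average $\mu_{I,F}$ over the $n$-subsets $I\subseteq J$. With $X$ a fresh test point, define
$$\mathrm{err}(F)=\mathbb E_J\mathbb E_X\big|\bar\mu_{J,F}(X)-\mu_F^*(X)\big|.$$
Write $\mathbb E_q$ for expectation over $F\sim P_q$. Write $\mathbb E_q^{j,0}$ and $\mathbb E_q^{j,1}$ for the same expectation with $q_j$ replaced by $0$ and $1$. For a function $\varphi(F)\ge0$, let
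$$\|\varphi\|_q=\max_j\max\{\mathbb E_q^{j,0}\varphi,\ \mathbb E_q^{j,1}\varphi\}\ \ge\ \mathbb E_q\varphi .$$

**Assumption 3 (Accurate base models).** $\|\mathrm{err}\|_{q^{(b)}}\le\eta\theta$ for $0\le b<B$.

This concerns only the average test error on the feature sets that LAMPS uses. It is implied by Assumptions 6, 8 and 9 of LZ (see Appendix E). By Jensen's inequality, it also holds whenever every individual fit has $L^1$ error at most $\eta\theta$.

**Theorem 1 (Exact recovery without a stability assumption).** *There are constants $\eta_0,C_1>0$, depending only on $(\delta,\kappa)$, with the following property. Suppose that Assumptions 1 and 2 hold and*
$$N\ge C_1\,\frac{s+\log(M/\theta)}{\theta}.$$
*Then, with probability at least $1-1/M$, we have $\hat S=S$ for every $B\in[\log_2(M/m),M]$ for which Assumption 3 holds with $\eta\le\eta_0$.*

By (1), the sample size condition of LZ implies this one.

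### 3.2 Exact Feature Selection under Data Reuse: Matching Lower Bound

**Theorem 2 (LAMPS can be confined to $O(N\theta)$ features).** *Fix $\gamma\in(0,1/2]$ and $\eta\in(0,1]$. There are constants $C_3$ and $C_2\ge2C_3$, depending only on $(\delta,\kappa,\gamma,\eta)$, with the following property. Let the parameters satisfy Assumption 2 with $C_2$ in place of $C_1$, and*
$$n\ge\gamma N,\qquad \theta\le\frac1{C_2s^2},\qquad \frac Mm\ge s^{C_2},\qquad C_2\frac{\log(M/\theta)}\theta\le N\le\frac{s}{C_2\theta}.$$
*Then there are an additive model with these values of $(M,s,\theta)$ and a base learner such that Assumption 1 holds and*
$$\mathbb E_X|\mu_{I,F}(X)-\mu_F^*(X)|\le\eta\theta\quad\text{for every data set and all }I,F.\tag{2}$$
*Nevertheless, with probability at least $1-1/M$:*

1. **(False negatives)** *For every $B\le M$, we have $|\hat S|\le C_3N\theta\le s/2$.*
2. **(No threshold helps)** *For every $B\in[2\log(M/m),M]$, at most $C_3N\theta$ of the $s$ features with the largest $q_j^{(B)}$ belong to $S$.*
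3. **(The first iteration was right)** *In iteration 1, $\min_{j\in S}\hat\Delta_j>\max_{j\notin S}\hat\Delta_j$.*

By (2), Assumption 3 holds along every sampling path. By (1), the condition on $\theta$ covers all possible signal strengths up to a constant. The condition $n\ge\gamma N$ includes the ratio $n/N=0.4$ used in the experiments of LZ.

**Remark 1 (Sharp sample complexity).** Let $s$ be at least a large constant times $\log(M/\theta)$. In the regime of Theorem 2, the two theorems show that LAMPS succeeds for all accurate learners once $N\gtrsim s/\theta$, and that this order cannot be lowered.

LZ express their sample size through $\theta$ and not $s$. In that form, (1) and Theorem 1 give the sufficient condition
$$N\gtrsim\theta^{-3/2}+\theta^{-1}\log(M/\theta).$$
Now take $\theta=1/(C_2s^2)$, $m\asymp s$ and $M$ polynomial in $s$. Theorem 2 then gives failure at $N\asymp\theta^{-3/2}$, so the exponent $3/2$ is optimal.

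### 3.3 Comparison with Data Splitting

**Proposition 1 (Fresh folds remove the sparsity term).** *Let $B=\lceil\log_2(M/m)\rceil$, and run each iteration on its own fold of $N_0\ge C_1\theta^{-1}\log(M/\theta)$ observations. Suppose that Assumptions 1 and 2 hold with $N_0$ in place of $N$. Then, with probability at least $1-1/M$, we have $\hat S=S$ whenever Assumption 3 holds with $\eta\le\eta_0$ on the respective folds.*

In the example of Remark 1, splitting thus succeeds with $O(\theta^{-1}\log^2(1/\theta))$ observations in total, using the same base learner. Data reuse can be polynomially less efficient than data splitting.

### 3.4 Proof Sketch

**Writing the sample into the probabilities.** The probability of a signal feature grows geometrically, so a slight bias in its growth rate becomes a polynomial advantage. We cut a region of probability $\Theta(\theta)$ into $\Theta(N\theta)$ cells and assign two signal features to each cell. A small perturbation of the Bayes predictor lets the first feature reach the cap $\delta$ earlier if the cell contains an observation, and the second otherwise.

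**Reading and locking.** The column set $F$ now reveals occupied cells, including those whose observations are left out. These cells have empirical mass of order $\theta$ but population mass of order $\eta\theta$. By altering its predictions there, the learner cancels the scores of the signal features that have not yet reached the cap. It detects a losing feature by the presence of both members of its pair in $F$. The losers never catch up, so the stored information is never erased.

**Why the cost is no larger.** A PAC-Bayes inequality bounds the effect of reuse by the information in one column set, divided by $N$. The signal features contribute $O(s)$ nats. The noise features could a priori contribute order $m$. However, their scores are essentially the first-order Fourier coefficients of one bounded function of $F$. An entropy inequality then limits them to $O(\log(e/\theta))$ nats in total, apart from Monte Carlo error.

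## 4 Discussion

The stability assumption in the analysis of LAMPS can be replaced by an explicit sample size condition, and that condition is sharp in the regime of Remark 1. The learner in Theorem 2 is built from the data distribution. It limits every guarantee that treats an accurate learner as a black box, but it does not predict failure for least squares or trees. Also, a given learner may need more data to satisfy Assumption 3 than Theorem 1 itself requires. Our lower bound uses a large ratio $M/m$ and a constant ratio $n/N$. We leave open the sharp rate when $M/m$ is bounded or $n\ll N$.

## A Additional Related Work

**Minipatch literature.** The closest result is Theorem 2 of LZ. We borrow their argument that signal probabilities grow geometrically, and Lemma S1 is a version of their Monte Carlo bound. Cheng and Zheng (2026) prove asymptotic coverage of LOCO intervals under the same sampling scheme by a leave-two-out analysis. Their target is the importance of a feature to the fitted ensemble, rather than support recovery. We know of no earlier lower bound for LAMPS.

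**Adaptive data analysis literature.** Dwork et al. (2015) and Russo and Zou (2015) bound overfitting through description length and information. Locating sample points and then querying them is a standard attack; see Hardt and Ullman (2014). Zrnic and Hardt (2019) model analysts as dynamical systems and observe that a short view of past queries and answers need not limit adaptivity. These analysts see answers and choose their next queries. Our learner sees no answers, and the update rule is prescribed, so its memory must be created and maintained by the dynamics of LAMPS.

**Technical tools.** Lemma S4 combines the PAC-Bayes change of measure (Catoni, 2007) with the convexity argument for cross-validation of Blum et al. (1999). Lorenzen et al. (2019) and Masegosa et al. (2020) use related out-of-bag bounds. Lemma S5 adapts the entropy proof of the level-one inequality by Impagliazzo et al. (2014).

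## B Detailed Notations and Common Lemmas

In each proof, $\xi>0$ is a small constant chosen first, and $C_1$ or $C_2$ is then taken large in terms of $\xi$. Constants written $c$, $C$ or $O(\cdot)$ depend only on $(\delta,\kappa)$, and in Appendix D also on $(\gamma,\eta)$. They never depend on $\xi$, $C_1$ or $C_2$.

Let $a_i(F)$ average $\mu_{I,F}(X_i)$ over all $n$-subsets $I\not\ni i$. Put
$$e_i(F)=a_i(F)-\mu_F^*(X_i),\qquad\widehat{\mathrm{err}}(F)=\frac1N\sum_i|e_i(F)|\le2 .$$
Write $\partial_j\varphi=\mathbb E_q^{j,1}\varphi-\mathbb E_q^{j,0}\varphi$, so that $\mathbb E_q\varphi=\mathbb E_q^{j,0}\varphi+q_j\partial_j\varphi$. Define
$$g_j(q)=\frac1N\sum_i\partial_ja_i\,\big(2Y_i-\mathbb E_qa_i-\mathbb E_q^{j,0}a_i\big),$$
and let $g_j^\circ(q)$ be the same expression with $\mu_F^*(X_i)$ in place of $a_i(F)$. Then
$$g_j-g_j^\circ=\frac1N\sum_i\Big[\partial_je_i\big(2Y_i-\mathbb E_qa_i-\mathbb E_q^{j,0}a_i\big)-f_j(X_i)\big(\mathbb E_qe_i+\mathbb E_q^{j,0}e_i\big)\Big].\tag{S1}$$
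Since $|Y_i|,|a_i|,|f_j|\le1$, this gives
$$|g_j-g_j^\circ|\le10\|\widehat{\mathrm{err}}\|_q.\tag{S2}$$

The next three lemmas hold under Assumptions 1 and 2. Let $\Lambda=\log(MN)$.

**Lemma S1 (Monte Carlo error).** *Condition on the data and on the input $q\in[u/2,\delta]^M$ of an iteration. With probability at least $1-M^{-3}$, for all $j$,*
$$|\hat\Delta_j-q_jg_j(q)|\le C\Big(\sqrt{q_j\Lambda/K}+q_je^{-m}\Big)\le\xi\theta q_j .$$

*Proof.* The second inequality follows from Assumption 2. For the first, fix $i,j$ and let $t=\sqrt{\Lambda/(Kq_j)}+e^{-m}$. Among minipatches with $i\notin I$, let $K_1$ contain $j$ and $K_0$ omit it. Let $x_1,x_0$ be the average predictions at $X_i$ in these two classes, and let $p=K_1/(K_0+K_1)$. The $i$th summand of $\hat\Delta_j$ is
$$p(x_1-x_0)\{2Y_i-2x_0-p(x_1-x_0)\}.$$
The $i$th summand of $q_jg_j$ is the same expression at $(p,x_1,x_0)=(q_j,\mathbb E_q^{j,1}a_i,\mathbb E_q^{j,0}a_i)$.

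The empty set has probability at most $e^{1-m}$ under $P_q$, even given $j\notin F$. Chernoff's bound therefore gives $K_1\ge cKq_j$, $K_0\ge cK$ and $p=q_j(1+O(t))$. Given the class of each minipatch, the predictions within a class are i.i.d. in $[-1,1]$. Hoeffding's inequality gives $x_1=\mathbb E_q^{j,1}a_i+O(t)$ and $x_0=\mathbb E_q^{j,0}a_i+O(t)$. With suitable constants, all of this fails with probability at most $(MN)^{-4}$. Otherwise the two summands differ by $O(q_jt)$. A union bound over $i,j$ completes the proof. ∎

**Lemma S2 (Scores of the Bayes predictor).** *If $N\theta\ge C\xi^{-2}\log M$, then with probability at least $1-M^{-3}$,*
$$|g_j^\circ(q)-(2-q_j)\theta_j|\le\xi\theta_j\quad\text{for all }j\text{ and all }q\in[0,1]^M.$$

*Proof.* Both sides vanish for $j\notin S$. For $j\in S$, $g_j^\circ$ is the empirical mean of $f_j\cdot(2\varepsilon+\sum_l\alpha_lf_l)$, where $\alpha_j=2-q_j$ and $\alpha_l=2(1-q_l)$ for $l\ne j$. Its population mean is $(2-q_j)\theta_j$.

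For each nonzero $\varphi\in\{\varepsilon\}\cup\{f_l\}_{l\in S}$, the variable $f_j\varphi/\|\varphi\|_\infty$ is bounded by $1$ and has second moment at most $\theta_j$. By Bernstein's inequality, its empirical mean deviates by more than $\xi\theta_j/4$ with probability at most $2e^{-c\xi^2N\theta}$. Take a union bound over the at most $s(s+1)$ pairs $(j,\varphi)$, and sum the deviations using $0\le\alpha_l\le2$ and (1). ∎

**Lemma S3 (One update).** *Let $E\subset[M]$ with $|E|\le\xi m$. Suppose that $\hat\Delta_j\ge-O(\xi)\theta u$ for all $j$, and $|\hat\Delta_j|=O(\xi)\theta u$ for $j\notin E$. Then the updated probabilities are*
$$q_j^+=\min\{\delta,\lambda\hat\Delta_j+v\},\qquad\lambda=\frac{1+O(\xi)}{\kappa\theta},\qquad v=(1+O(\xi))u .$$
*In particular, $q_j^+\ge u/2$ for all $j$, and $q_j^+\le2u$ for $j\notin E$.*

*Proof.* The shift $\tau=c_0/M-\min_l\hat\Delta_l$ equals $(1+O(\xi))\kappa\theta u$. So does $\hat\Delta_j+\tau$ for $j\notin E$. Hence the numbers $q_j^+$, $j\notin E$, agree up to factors $1+O(\xi)$. Their average is
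$$\frac{m-\sum_{j\in E}q_j^+}{M-|E|}=(1+O(\xi))u .$$
Each is therefore $(1+O(\xi))u<\delta$ and is not capped. This determines $\lambda$, and $v=\lambda\tau$. ∎

Both theorems use two events about the data, together with the event of Lemma S1 in each of at most $M$ iterations whose input lies in $[u/2,\delta]^M$. The total failure probability is at most $(M+2)M^{-3}\le1/M$.

## C Proofs of Theorem 1 and Its Auxiliary Lemmas

*Proof of Theorem 1.* We use two lemmas, proved in Appendix C.1.

**Lemma S4 (Uniform out-of-bag bound).** *Fix a distribution $\pi$ on subsets of $[M]$ that does not depend on the data. With probability at least $1-M^{-3}$, every distribution $P$ on subsets of $[M]$ satisfies*
$$\mathbb E_P\,\widehat{\mathrm{err}}\le2\,\mathbb E_P\,\mathrm{err}+\frac4N\big(\mathrm{KL}(P\|\pi)+3\log M\big).$$

**Lemma S5 (Total size of the noise scores).** *Let $q\in(0,1)^M$ with $q_j\le1/2$ for $j\notin S$. If $\|\widehat{\mathrm{err}}\|_q\le\theta$, then $\sum_{j\notin S}q_jg_j(q)^2\le C\theta^2\log(2e/\theta)$.*

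Choose
$$\pi(F)=\Big[2^s(M-s+1)\binom{M-s}{|F\setminus S|}\Big]^{-1},\qquad\chi(q)=\min_{v\in[u/2,2u]}\frac1u\sum_{j\notin S}(q_j-v)^2 .$$
For every $v\in(0,1)$, the measure $(M+1)\pi$ dominates the product measure with probabilities $1/2$ on $S$ and $v$ off $S$. This holds because binomial probabilities are at most $1$.

For $v\in[u/2,2u]$, we bound the divergence from this product measure one coordinate at a time:

- A coordinate in $S$ costs at most $\log2$.
- A coordinate outside $S$ costs at most $(q_j-v)^2/(v(1-v))\le4(q_j-v)^2/u$.
- A coordinate fixed to $0$ or $1$ costs at most $\log(2M)$.

Lemma S4 thus gives, simultaneously for all $q$,
$$\|\widehat{\mathrm{err}}\|_q\le2\|\mathrm{err}\|_q+C\,\frac{s+\chi(q)+\log M}N.\tag{S3}$$

Set $\eta_0=\xi$, and work on the events of Lemmas S1, S2 and S4. We show by induction on $b\le B$ that
$$q_j^{(b)}\in[u/2,2u]\ \ (j\notin S),\qquad q_j^{(b)}\ge\delta\wedge2^bu\ \ (j\in S),\qquad\chi(q^{(b)})\le\xi N\theta.\tag{S4}$$
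This holds for $b=0$. Suppose it holds for $q=q^{(b)}$ with $b<B$. Then (S3) and Assumption 3 give $\|\widehat{\mathrm{err}}\|_q=O(\xi\theta)$, which is at most $\theta$. By (S2) and Lemmas S1 and S2,
$$\hat\Delta_j=q_j\big\{(2-q_j)\theta_j+O(\xi\theta_j+\xi\theta)\big\}.$$
Lemma S3 applies with $E=S$ and gives the first part of (S4) for $b+1$. For $j\in S$, we have $\lambda\hat\Delta_j\ge(1-O(\xi))q_j/\kappa\ge2q_j$, which gives the second part.

For the third part, $q_j^+-v=\lambda\hat\Delta_j$ for $j\notin S$. Lemmas S1 and S5 yield
$$\chi(q^+)\le\frac C{u\theta^2}\sum_{j\notin S}\Big(q_j^2g_j^2+\frac{q_j\Lambda}K+q_j^2e^{-2m}\Big)\le C\Big(\log\frac{2e}\theta+\frac{M\Lambda}{K\theta^2}+\frac{me^{-2m}}{\theta^2}\Big).$$
By Assumption 2, the second term in the last parenthesis is at most $N\theta/C_1$ and the third is at most $1$. The sample size condition then gives $\chi(q^+)\le CN\theta/C_1\le\xi N\theta$. This proves (S4).

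For $B\ge\log_2(M/m)$, we conclude that $q_j^{(B)}=\delta$ on $S$ and $q_j^{(B)}\le2u\le\delta/2$ off $S$. ∎

*Proof of Proposition 1.* The input $q$ of an iteration is independent of its fold. Condition on $q$ and apply Lemma S2 to that fold. Also apply Lemma S4, with $\pi$ the uniform mixture of the $2M$ distributions that define $\|\cdot\|_q$. Each has divergence at most $\log(2M)$ from $\pi$, so
$$\|\widehat{\mathrm{err}}\|_q\le2\|\mathrm{err}\|_q+C\log M/N_0=O(\xi\theta).$$
The first two parts of (S4) now follow by the same induction, with no need for the third. The failure probability is at most $3BM^{-3}\le1/M$. ∎

### C.1 Proofs of Auxiliary Lemmas Needed for Theorem 1

*Proof of Lemma S4.* Fix $F$. For $i\notin J$, let $V_{i,J}=|\bar\mu_{J,F}(X_i)-\mu_F^*(X_i)|\in[0,2]$. Given the rows in $J$, these variables are i.i.d. Let $v_J$ be their mean and $\bar V_J$ their average over $i\notin J$. Then $\mathbb E_Jv_J=\mathrm{err}(F)$. Since $a_i(F)$ is the average of $\bar\mu_{J,F}(X_i)$ over $J\not\ni i$, we also have $\widehat{\mathrm{err}}(F)\le\mathbb E_J\bar V_J$.

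Because $|J^c|\ge N/2$ and $e^x\le1+2x$ on $[0,1]$, each fixed $J$ satisfies $\mathbb E\exp\{\frac N4(\bar V_J-2v_J)\}\le1$. Jensen's inequality over $J$ gives
$$\mathbb E\exp\big\{\tfrac N4\big(\widehat{\mathrm{err}}(F)-2\,\mathrm{err}(F)\big)\big\}\le1 .$$
By Markov's inequality, the $\pi$-average of this exponential is at most $M^3$ with probability at least $1-M^{-3}$. The claim follows from the variational inequality $\mathbb E_P\varphi\le\mathrm{KL}(P\|\pi)+\log\mathbb E_\pi e^\varphi$. ∎

*Proof of Lemma S5.* First let $\varphi(F)\in[0,8]$ satisfy $\|\varphi\|_q\le\alpha:=4\theta$, with $\bar\varphi=\mathbb E_q\varphi>0$. The distribution $P=\varphi P_q/\bar\varphi$ has $\mathrm{KL}(P\|P_q)\le\log(8/\bar\varphi)$. Since $P_q$ is a product measure, this divergence is at least the sum of the divergences of the $M$ marginals.

Let $\varphi_j\in[0,\alpha]$ be the conditional mean of $\varphi$ given $\mathbb 1\{j\in F\}$. The $j$th marginal divergence, multiplied by $\bar\varphi$, equals
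$$\mathbb E_q[\varphi_j\log\varphi_j]-\bar\varphi\log\bar\varphi\ \ge\ \frac{\mathrm{Var}(\varphi_j)}{2\alpha}=\frac{q_j(1-q_j)(\partial_j\varphi)^2}{2\alpha}.$$
Here we used $(x\log x)''\ge1/\alpha$ on $(0,\alpha]$. Summing over $j$,
$$\sum_jq_j(1-q_j)(\partial_j\varphi)^2\le2\alpha\bar\varphi\log(8e/\bar\varphi)\le32\theta^2\log(2e/\theta),\tag{S5}$$
since $x\log(8e/x)$ increases on $(0,8]$. The final bound is trivial if $\bar\varphi=0$.

For $j\notin S$ we have $\partial_ja_i=\partial_je_i$. Hence $g_j=\partial_j\Psi+t_j$, where
$$\Psi(F)=\frac2N\sum_ie_i(F)\,(Y_i-\mathbb E_qa_i),\qquad t_j=\frac{q_j}N\sum_i(\partial_je_i)^2 .$$
As $|\Psi|\le4\,\widehat{\mathrm{err}}$, (S5) applies to the positive and negative parts of $\Psi$. Since $1-q_j\ge1/2$ off $S$, this bounds $\sum_{j\notin S}q_j(\partial_j\Psi)^2$ as required.

Bessel's inequality gives $\sum_jq_j(1-q_j)(\partial_je_i)^2\le\mathbb E_qe_i^2\le2\mathbb E_q|e_i|$. Therefore $\sum_{j\notin S}t_j\le4\theta$ and $\sum_{j\notin S}q_jt_j^2\le16\theta^2$. ∎

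## D Proofs of Theorem 2 and Its Auxiliary Lemma

### D.1 The Construction

Set
$$\beta=\frac{\eta\wedge\kappa}2,\quad\nu=\frac{\delta(1-\delta)\beta\gamma}{32},\quad w=\frac{(16-2\kappa)\theta}{\delta^3(1-\delta)},\quad\ell=Nw,\quad d=\Big\lceil\frac{2\ell w}{\eta\theta}\Big\rceil .$$
Then $\nu\le\kappa/512$ and $N\theta\le\ell\le d$. Choose $C_3$ so that $d+1\le C_3N\theta$. For large $C_2$, the hypotheses give
$$2d+2\le s,\qquad w\le1,\qquad s\sqrt{2\theta}\le\xi,\qquad2s\le\xi m,\qquad4u\le u^{1/3}\le\xi/s .$$

**Roles of the features.** Cut $[0,w)$ into $d$ equal intervals, called *cells*. Let $S=[s]$.

- Feature $1$ is the *anchor*.
- Cell $k\in[d]$ has a *plus key* $k^+=2k$ and a *minus key* $k^-=2k+1$. These two features are *partners*.
- The remaining signal features form the set $V=\{2d+2,\dots,s\}$.
- The noise features in $D=\{s+1,\dots,2s\}$ are *decoys*.

**Distribution.** Let $\sigma_1,\dots,\sigma_M$ be uniform signs and let $U$ be uniform on $[0,1)$, all independent. Set
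$$X^{(1)}=\sigma_1(1+U),\qquad X^{(j)}=j\sigma_j\ \ (j\ge2),\qquad Y=\frac{\sigma_1}4+\sum_{j=2}^s\sqrt{\theta_j}\,\sigma_j .$$
Here $\theta_j=(1+\nu)\theta$ for minus keys, and $\theta_j=\theta$ for the other $j\in\{2,\dots,s\}$. The magnitude of a column identifies it, so a learner can determine $F$ from the minipatch itself.

**Learner.** Let $O_I$ be the set of cells containing some $U_i$ with $i\in I$. Define
$$W_I(F)=\mathbb 1\{k^+\in F\text{ for some }k\in O_I\}-\mathbb 1\{k^-\in F\text{ for some }k\in O_I\}.$$
Let $R_F(U)=1$ if $F$ contains at most $3\ell$ plus keys and $U$ lies in a cell $k$ with $k^+\in F$. Otherwise let $R_F(U)=0$. Using the first case that applies, let
$$\Phi(F)=\begin{cases}1&\text{if }F\text{ contains both keys of some cell},\\ \delta&\text{if }F\cap V\ne\emptyset,\\ -\delta\kappa/4&\text{if }F\cap D\ne\emptyset,\\ 0&\text{otherwise.}\end{cases}$$
The learner returns
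$$\mu_{I,F}(X)=\mu_F^*(X)+\mathbb 1\{1\in F\}\,\sigma_1\Big[\beta\theta\,W_I(F)-\tfrac14R_F(U)\Phi(F)\Big].$$

This uses only the minipatch and $X^{(F)}$. We have $|Y|,|\mu_F^*|\le1/2$, and hence $|\mu_{I,F}|\le1$. The $L^1$ error is at most $\beta\theta+\frac14\cdot3\ell w/d\le\eta\theta$, which proves (2).

### D.2 Proof of Theorem 2

Let $N_w=\#\{i:U_i<w\}$. It has mean $\ell\ge C_2\log M$, and each cell count has mean $\ell/d\le1$. By Chernoff's bound, with probability at least $1-M^{-3}$,
$$|N_w-\ell|\le\xi\ell\quad\text{and every cell contains at most }\xi\ell\text{ observations}.\tag{S6}$$
We work on this event and on the events of Lemmas S1 and S2.

A cell is *occupied* if it contains some $U_i$, $i\in[N]$. The set $\mathcal W$ of *winners* consists of the plus keys of occupied cells and the minus keys of empty cells, so $|\mathcal W|=d$. The set of *losers* is $\mathcal L=S\setminus(\mathcal W\cup\{1\})$, which includes $V$.

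Call a probability vector $q$:

- *quiet* if $q_j\le\xi/s$ on $\mathcal W$;
- *locked* if $q_j=\delta$ on $\mathcal W\cup\{1\}$;
- *regular* if (i) $q_j\ge u/2$ for all $j$, and $q_j\le4u$ off $S$; (ii) $q_j\le\xi/s$ on $\mathcal L$; and (iii) $q$ is quiet or $q_1=\delta$.

Put $\rho=2/\kappa\ge8$. For $z\in\{0,1\}$, define $y_j(z)$ by the following table.

| Feature $j$ | Class | $y_j(z)$ |
|---|---|---|
| Plus key of an occupied cell | winner | $4\nu z$ |
| Minus key of an empty cell | winner | $\nu$ |
| Minus key of an occupied cell | loser | $\nu-4\nu z$ |
| Plus key of an empty cell, or $j\in V$ | loser | $0$ |

The next lemma, proved in Appendix D.3, describes one iteration.

**Lemma S6 (Growth rates).** *Let the input $q$ be regular. Take $z=0$, or take $z=1$ if $q$ is quiet and $q_1=\delta$. Then $q_j^+=\min\{\delta,A_jq_j+v\}\ge u/2$ for all $j$, where $0.99u\le v\le1.01u$ and:*

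*(a) $A_1\ge\rho^5$, and $A_j\le1.1\rho$ for $j\ne1$.*

*(b) $A_j\ge\rho(1-q_j/2)(1+y_j(z)-C\xi)$ for $j\in\mathcal W$.*

*(c) $A_j\le\rho(1+y_j(z)+C\xi)$ for $j\in\mathcal L$, and $A_j\le0.51$ for $j\notin S$.*

*(d) If $q$ is locked, then $A_j\le0.26$ on $\mathcal L$ and $A_j\ge0.48$ on $D$.*

*(e) If $q$ is quiet, then $\hat\Delta_j\ge q_j\theta$ on $S$ and $\hat\Delta_j\le q_j\theta/2$ off $S$.*

Let
$$T=\frac{\log(1/u)}{\log\rho}\ge\frac{C_2\log s}{\log\rho},\qquad T_1=\Big\lceil T-\frac{\nu T}{4\log\rho}\Big\rceil .$$
For large $C_2$,
$$0.9T\le T_1\le T,\qquad e^{-\nu T/4}\le u\rho^{T_1}\le\rho e^{-\nu T/4}.\tag{S7}$$
Let $z_t=\mathbb 1\{T/5\le t\le T/2\}$. At least $T/4$ integers $t$ have $z_t=1$, so the table gives
$$\sum_{t=0}^{T_1-1}y_j(z_t)\ge0.9\nu T\ \ (j\in\mathcal W),\qquad\sum_{t=0}^{T_1-1}y_j(z_t)\le0\ \ (j\in\mathcal L).\tag{S8}$$

We prove the following by induction on $b\le M$: the vector $q^{(b)}$ is regular, it is quiet if $b\le T/2$, it has $q_1^{(b)}=\delta$ if $b\ge T/5$, and it is locked if $b\ge T_1$. This holds for $b=0$. Assume it for all $t<b$. Then Lemma S6 applies to each such $q^{(t)}$ with $z=z_t$.

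**Step 1: Noise features.** For $j\notin S$, part (c) gives $q_j^{(b)}\le0.51\cdot4u+1.01u\le4u$. Together with $q_j^{(b)}\ge u/2$ for all $j$, this proves (i).

**Step 2: The anchor reaches the cap first.** By (a), $q_1^{(b)}\ge\delta\wedge\rho^{5b}u$, which equals $\delta$ for $b\ge T/5$. For $j\ne1$, we have $v\le4q_j$, so one update multiplies $q_j$ by at most $1.1\rho+4\le\rho^{4/3}$. For $b\le T/2$, this gives $q_j^{(b)}\le u^{1/3}\le\xi/s$, so $q^{(b)}$ is quiet. In particular, (iii) holds.

**Step 3: The losers stay small.** Fix $j\in\mathcal L$ and let $\bar A_t=\rho(1+y_j(z_t)+C\xi)\ge2$. By (c),
$$q_j^{(t+1)}+2u\le\bar A_t\big(q_j^{(t)}+2u\big).$$
If $b\le T_1$, then (S7) and (S8) give
$$q_j^{(b)}\le3u\prod_{t=0}^{T_1-1}\bar A_t\le3\rho\,e^{-\nu T/4+C\xi T}\le3\rho\,e^{-\nu T/8}\le\xi/s .$$
The last step uses $T\ge C_2\log s/\log\rho$. If $b>T_1$, then $q^{(b-1)}$ is locked, and (d) gives $q_j^{(b)}\le0.26\xi/s+2u\le\xi/s$. This proves (ii).

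**Step 4: The winners reach the cap.** Fix $j\in\mathcal W$. By (b), $A_j\ge2$, so $q_j$ stays at $\delta$ once it gets there. It suffices to treat $b=T_1$.

Suppose that $q_j^{(T_1)}<\delta$. Then $q_j$ was never capped and at least doubled in every step. Hence $\sum_{t<T_1}q_j^{(t)}\le1$ and $\prod_{t<T_1}(1-q_j^{(t)}/2)\ge1/2$. For $0\le y\le4\nu$, we have $1+y-C\xi\ge e^{0.9y-2C\xi}$. Therefore (b), (S7) and (S8) give
$$q_j^{(T_1)}\ge\tfrac12\exp\{-\nu T/4+0.8\nu T-2C\xi T\}>1 .$$
This contradiction completes the induction.

**Conclusion.** By regularity, $\hat S\subseteq\{1\}\cup\mathcal W$ for every $B\le M$. Since $d+1\le C_3N\theta$, this proves claim 1.

If $B\ge2\log(1/u)$, then $B-T_1\ge1.5\log(1/u)\ge2$. By (d), every loser satisfies
$$q_j^{(B)}\le0.26^{B-T_1}+\frac{1.01u}{0.74}\le u^2+1.37u\le1.4u .$$
Applying (d) to the last two updates shows that every decoy has $q_j^{(B)}\ge1.48\cdot0.99u>1.4u$. All $s$ decoys thus outrank every loser, which proves claim 2.

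Finally, $q^{(0)}$ is quiet and uniform, so (e) proves claim 3. ∎

### D.3 Proof of Lemma S6

Let $\sigma_{i1}$ be the sign of $X_i^{(1)}$, and let $\bar W_i$ average $W_I$ over $I\not\ni i$. Then
$$e_i(F)=\mathbb 1\{1\in F\}\,\sigma_{i1}\Big[\beta\theta\,\bar W_i(F)-\tfrac14R_F(U_i)\Phi(F)\Big].$$
Thus $|e_i(F)|\le\theta+\mathbb 1\{U_i<w\}$, and (S6) gives $\widehat{\mathrm{err}}(F)=O(\theta)$ for all $F$. By (S2) and Lemmas S1 and S2, the anchor has $\hat\Delta_1\ge q_1/20$.

**Step 1: Reduction to two terms.** Fix $j\ne1$. The function $\Phi$ vanishes unless $F$ meets $\mathcal L\cup D$, since one key of every cell is a loser. By regularity, $F$ meets $(\mathcal L\cup D)\setminus\{j\}$ with probability at most $2\xi$, whether or not $j\in F$. Likewise, it meets $\mathcal L\cup D$ with $P_q$-probability at most $2\xi$.

Hence $\mathbb E_qe_i$ and $\mathbb E_q^{j,0}e_i$ are $O(\xi)$. Since $\sum_{l\ge2}|f_l|\le\xi$, we get
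$$2Y_i-\mathbb E_qa_i-\mathbb E_q^{j,0}a_i=\tfrac12(1-q_1)\sigma_{i1}+O(\xi).$$
The bracket in $e_i(F)$ does not depend on whether $1\in F$. Substitute into (S1), using $|f_j|\le\xi$ and $\widehat{\mathrm{err}}=O(\theta)$. With Lemmas S1 and S2, this gives
$$\frac{\hat\Delta_j}{q_j}=(2-q_j)\theta_j+\frac{q_1(1-q_1)}2\Big(\beta\theta h_j-\frac{r_j}4\Big)+O(\xi\theta),\tag{S9}$$
where
$$h_j=\frac1N\sum_i\partial_j\bar W_i,\qquad r_j=\frac1N\sum_{i:U_i<w}\partial_j\big[R_F(U_i)\Phi(F)\big].$$

**Step 2: The term $h_j$.** For the keys of cell $k$,
$$\partial_{k^\pm}W_I=\pm\mathbb 1\{k\in O_I\}\prod_{l\in O_I\setminus\{k\}}(1-q_{l^\pm}),$$
and $\partial_jW_I=0$ if $j$ is not a key. Thus $h_j=0$ unless $j$ is a key of an occupied cell $k$. In that case, $0\le\pm h_{k^\pm}\le1$.

If $q$ is quiet, the product is at least $1-\xi$. Choose an observation $i_0$ in the occupied cell $k$. For $i\ne i_0$, a uniform set $I\not\ni i$ contains $i_0$ with probability $n/(N-1)\ge\gamma$. Hence $\pm h_{k^\pm}\ge\gamma/2$. For either permitted value of $z$, we obtain
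$$\pm\tfrac12q_1(1-q_1)\beta\,h_{k^\pm}\ge8\nu z\qquad\text{for every occupied cell }k.\tag{S10}$$

**Step 3: The term $r_j$.** If $j\notin\mathcal L\cup D$, each summand of $r_j$ is $O(\xi)$, so $r_j=O(\xi\theta)$. In this case set $\phi_j=0$.

Now let $j\in\mathcal L\cup D$. The $\mathbb E_q^{j,0}$ part of each summand is $O(\xi)$. In the $\mathbb E_q^{j,1}$ part, we may condition on $F\cap(\mathcal L\cup D)=\{j\}$ at a cost of $O(\xi)$. This conditioning leaves the distribution of $F\cap\mathcal W$ unchanged.

On this event, $F$ has at most $N_w+1\le3\ell$ plus keys. If $k(i)$ is the cell of $U_i$, then $R_F(U_i)=\mathbb 1\{k(i)^+\in F\}$, and $k(i)^+$ is a winner. Moreover:

- If $j$ is a key with partner $j'$, then $\Phi(F)=\mathbb 1\{j'\in F\}$. Set $\phi_j=q_{j'}/\delta$.
- If $j\in V$, then $\Phi(F)=\delta$. Set $\phi_j=1$.
- If $j\in D$, then $\Phi(F)=-\delta\kappa/4$. Set $\phi_j=-\kappa/4$.

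The two factors $R_F(U_i)$ and $\Phi(F)$ are independent unless $j'=k(i)^+$. By (S6), that happens for at most $\xi\ell$ indices $i$. Therefore
$$r_j=\frac{\delta\phi_j}N\sum_{i:U_i<w}q_{k(i)^+}+O(\xi\theta).$$

Define
$$\psi=\frac{q_1(1-q_1)}{\delta^2(1-\delta)}\cdot\frac1{N_w}\sum_{i:U_i<w}q_{k(i)^+}.$$
If $q$ is quiet, then $\psi=O(\xi)$. If $q_1=\delta$, then $\psi\le1$, with equality when $q$ is locked. So (iii) gives $0\le\psi\le1$. By (S6), $N_w/N=(1+O(\xi))w$, and by definition $\delta^3(1-\delta)w/8=(2-\kappa/4)\theta$. Thus (S9) becomes
$$G_j:=\frac{\hat\Delta_j}{q_j\theta}=(2-q_j)\frac{\theta_j}\theta+\frac{q_1(1-q_1)}2\beta h_j-\Big(2-\frac\kappa4\Big)\psi\phi_j+O(\xi).\tag{S11}$$

**Step 4: The update.** For $j\in S\setminus\{1\}$, (S11) and (ii) give $G_j\ge\kappa/4-\beta/8-O(\xi)>0$. Decoys have $-O(\xi)\le G_j\le\kappa/2+O(\xi)$, and the other noise features have $G_j=O(\xi)$. Lemma S3 therefore applies with $E=S\cup D$. It gives the stated form of the update, with
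$$A_j=(1+O(\xi))\,G_j/\kappa\quad(j\ne1),\qquad A_1\ge\lambda/20\ge\rho^5 .$$

The remaining claims follow from (S11).

- For (a), we have $G_j\le2(1+\nu)+\beta/8+O(\xi)\le2.1$.
- For (b) and (c), use (S10), the values of $\theta_j$, and the facts that $\phi_j=0$ on $\mathcal W$ and $\phi_j\ge0$ on $\mathcal L$. The bound off $S$ follows from $G_j\le\kappa/2+O(\xi)$.
- For (d), a locked $q$ has $\psi=1$ and $\phi_j=1$ on $\mathcal L$. Since $h_j\le0$ on $\mathcal L$, losers have $G_j\le2\nu+\kappa/4+O(\xi)\le0.255\kappa$. Decoys have $G_j=\kappa(1/2-\kappa/16)+O(\xi)\ge0.483\kappa$.
- For (e), a quiet $q$ has $\psi=O(\xi)$. Then $G_j\ge2-\beta/8-O(\xi)\ge1$ on $S\setminus\{1\}$ and $G_j=O(\xi)$ off $S$. The anchor has $\hat\Delta_1\ge q_1/20\ge q_1\theta$. ∎

## E More Details on Assumption 3

LZ measure accuracy by $\varepsilon_{\rm train}(F)=\mathbb E_X|\bar\mu_{[N],F}(X)-\mu_F^*(X)|$. We first show that
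$$\mathrm{err}(F)\le\varepsilon_{\rm train}(F)+\sqrt{6n/N}.$$

Fix $x$ and let $\varphi(I)=\mu_{I,F}(x)-\bar\mu_{[N],F}(x)$. For uniform $I$, it has mean $0$ and variance at most $1$. Draw $J$, and then draw $p=\lfloor N/(2n)\rfloor$ disjoint $n$-subsets $I_1,\dots,I_p$ of $J$ uniformly. Then
$$\bar\mu_{J,F}(x)-\bar\mu_{[N],F}(x)=\mathbb E\Big[\frac1p\sum_l\varphi(I_l)\,\Big|\,J\Big].$$
Each pair $(I_l,I_{l'})$ with $l\ne l'$ is a uniform edge of the Kneser graph on $n$-subsets of $[N]$. On mean-zero functions, its normalized adjacency operator has norm at most $n/(N-n)$ (Lovász, 1979). The second moment of the last display is therefore at most $1/p+n/(N-n)\le6n/N$. The claimed bound follows from the Cauchy–Schwarz and triangle inequalities.

Next, $P_q$ and $P_{q^\star}$ are within total variation distance $\|q-q^\star\|_1$, also after fixing a coordinate. Hence
$$\|\mathrm{err}\|_q\le\|\varepsilon_{\rm train}\|_{q^\star}+\sqrt{6n/N}+2\|q-q^\star\|_1 .$$
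Since $\varepsilon_{\rm train}(\emptyset)=0$, conditioning on $F\ne\emptyset$, as LZ do, can only increase the first term. With $q^\star$ their reference path, Assumptions 9, 6 and 8 of LZ bound the three terms, respectively, by small multiples of $\theta$. This gives Assumption 3. ∎
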